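# The Rate Cost of Compressing Classes Separately When Labels Need Not Be Reproduced

Claude

*Autonomous unpublished manuscript*

**Abstract**—A classify-then-compress (CTC) code reproduces the class labels of the source symbols and compresses the classes separately. Liu, Poor, Song, and Zhang showed that the first requirement alone forces the whole rate loss of CTC coding. We ask what the second requirement costs alone. For finite-alphabet memoryless sources under subsource-dependent fidelity criteria, we give a single-letter necessary and sufficient condition for separate compression to attain the rate-distortion function. The condition fails whenever there are at least two classes, the distortion levels are strictly feasible, and the rate-distortion function is positive. We then measure the loss in three regimes. If the reproduction alphabet is fixed and all class probabilities tend to zero, the advantage over time-shared scalar quantization vanishes. For perfectly classified uniform subsources on $q$ letters each, with Hamming distortion levels summing to at most one, the whole CTC loss survives as $q\to\infty$. For a uniform source with a single lossy class, we find the exact leading term of the loss at small Hamming distortion.

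## I. Introduction

The symbols of a composite source come from several subsources, which may have to be reproduced with different accuracies. A common response is classify-then-compress (CTC) coding: a classifier sorts the symbols into streams, and each stream goes to its own quantizer. Liu, Poor, Song, and Zhang [1] defined CTC codes by two properties:

- **(P1)** The class labels can be recovered from the transmitted bits.
- **(P2)** The reproduction of each class depends only on the string of symbols in that class.

They found the least rate $R^{\mathrm C}$ of such codes, which in general exceeds the rate-distortion (RD) function $R^*$. Their converse uses only (P1). They therefore attributed the loss to the labels and not to separate compression.

This leaves one case unexamined, namely codes that have (P2) but need not have (P1). Such a code quantizes the classes separately, puts the reproduced symbols back in their original order, and describes the result losslessly. Many label sequences can give the same result, so one might hope to recover the whole loss. Let $R^{\mathrm S}$ be the least rate of these codes. For finite-alphabet memoryless sources we obtain the following results.

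1. We characterize when $R^{\mathrm S}=R^*$. With two or more classes, equality never holds at strictly feasible distortion levels where $R^*>0$.
2. For a fixed reproduction alphabet, $R^{\mathrm S}$ approaches the rate of time-shared scalar quantization as the largest class probability tends to zero.
3. For perfectly classified uniform subsources on $q$ letters each, with Hamming distortion levels summing to at most one, $R^{\mathrm C}-R^{\mathrm S}\to0$ as $q\to\infty$.
4. In Example 2 of [1], when one class is lossless and the distortion of the other tends to zero, the fraction of the CTC loss that survives tends to $1/\log_2 3$.

These results agree with the theorems of [1] but change their interpretation. In the third regime, either of (P1) and (P2) alone causes the entire loss.

The difficulty is that $R^{\mathrm S}$ is governed by the entropy of randomly interleaved codewords on overlapping alphabets. We do not obtain a general formula for it. Our main tool is an exchange argument: under (P2), swapping two adjacent symbols of different classes swaps their reproductions, and RD-optimal codes can seldom have this symmetry.

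The rest of this section covers related works and notation. Section II gives the definitions, Section III the results, and Section IV the ideas of the proofs. Section V concludes, and the appendices contain the complete proofs.

### A. Related Works

The closest work is [1], whose coding theorems give $R^*\le R^{\mathrm S}\le R^{\mathrm C}$. We know of no earlier study of $R^{\mathrm S}$ itself. Martinian, Wornell, and Zamir [2] showed that the decoder often need not learn which symbols are important. Their encoders use the positions of those symbols, which (P2) forbids. Wang and Gündüz [3] reduce the label cost for Gaussian mixtures by sampling the label from its posterior distribution. The sampled label is still conveyed.

Zhao, Chia, and Weissman [4] minimized the output entropy of a memoryless channel whose input is a function of a source. The lower bound in Theorem 1 adapts their converse, with reordering inside a block in the role of the channel. Neuhoff and Gilbert [5] proved that time-shared entropy-coded scalar quantizers are optimal among causal codes for memoryless sources. Theorem 3 arrives at the same rate with no causality constraint.

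Seroussi, Szpankowski, and Weinberger [6] studied interleaved processes on disjoint alphabets. They found that, under a memoryless switch, memoryless components are the only source of ambiguity. Theorem 2 has a similar flavor. Our proofs also use conditionally independent copies, a device familiar from [7], and a count of supersequences [8]. The code in Theorem 5 covers by deletions and substitutions; covering codes for deletions are studied in [9].

### B. Notation

Logarithms are to base two. We write $h$ for binary entropy and $\mathrm{kl}(\cdot\|\cdot)$ for binary relative entropy. For a set $J$ of positions, $x_J$ is the corresponding subsequence of $x^n$. It does not record $J$. An input law $P$ and a channel $W$ give the joint law $P\times W$, the output law $PW$, and the mutual information $I(P,W)$. A minimum over the empty set is $\infty$.

## II. Definitions

### A. Subsource-Dependent Fidelity Criteria

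We use the model of [1], with all alphabets finite. The state-symbol pairs $(S_i,X_i)$ are independent copies of $(S,X)$, and the law $P$ of $X$ is positive on $\mathcal X$. The reproduction alphabet is $\mathcal Y$. A classifier $c$ maps $\mathcal X$ onto a set $\mathcal U$ of $L$ labels. Put $U=c(X)$, $U_i=c(X_i)$, and $p_u=\Pr[U=u]$.

For each $\lambda$ in a finite set $\Lambda$ we are given a distortion measure $d_\lambda:\mathcal X\times\mathcal Y\to[0,\infty)$, a set $\mathcal S_\lambda$ of states with positive probability, and a level $D(\lambda)$. Define
$$\hat d_\lambda(x,y)=\frac{\Pr[S\in\mathcal S_\lambda\mid X=x]}{\Pr[S\in\mathcal S_\lambda]}\,d_\lambda(x,y).$$
Let $\mathcal W(D)$ be the set of channels from $\mathcal X$ to $\mathcal Y$ with $E[\hat d_\lambda(X,Y)]\le D(\lambda)$ for all $\lambda$. We call $D$ *strictly feasible* if some channel satisfies all these inequalities strictly.

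### B. Separate Codes

A code is a pair of maps $f:\mathcal X^*\to\{0,1\}^*$ and $\varphi:\{0,1\}^*\to\mathcal Y^*$ whose composition preserves length. Write $Y^n=\varphi(f(X^n))$. The code *achieves* $(R,D)$ if, for every $\epsilon>0$, with probability tending to one,
$$|f(X^n)|\le nR\quad\text{and}\quad\sum_{i\le n:\,S_i\in\mathcal S_\lambda}\big(d_\lambda(X_i,Y_i)-D(\lambda)-\epsilon\big)\le0\ \text{ for all }\lambda. \tag{1}$$

**Definition 1.** A code is *separate* if there is a map $g$ such that, for every $x^n$ and $u$, the reproduction satisfies $y_{J(u)}=g(x_{J(u)},u)$, where $J(u)=\{i:c(x_i)=u\}$.

This is [1, Definition 3] with the label condition removed.

We call $\mathbf X_u=X_{J(u)}$ the *stream* of class $u$, and write $\mathbf Z_u=Y_{J(u)}$, $N_u=|J(u)|$, and $N=(N_u)_u$. Given $N$, the streams and $U^n$ are mutually independent, and $\mathbf X_u$ is i.i.d. with law $P(\cdot\mid U=u)$.

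### C. RD Functions

Let $R^{\mathrm S}(D)$ be the infimum of the rates $R$ such that a separate code achieves $(R,D)$. By [1], the corresponding infima for all codes and for CTC codes are
$$R^*(D)=\min_{\mathcal W(D)}I(X;Y),\qquad R^{\mathrm C}(D)=H(U)+\min_{\mathcal W(D)}I(X;Y\mid U).$$
In particular, $R^*\le R^{\mathrm S}\le R^{\mathrm C}\le R^*+H(U)$.

**Definition 2.** A channel $W$ is *simple* if
$$W(a|x')\,W(a|x)\,W(b|x)=0\quad\text{whenever } c(x')\ne c(x)\text{ and }a\ne b. \tag{2}$$

Call a reproduction letter *shared* if two different classes can produce it. Condition (2) says that $W(a|x)\in\{0,1\}$ for every shared letter $a$ and every $x$. Define
$$\overline R(D)=\min\sum_t\pi_tI(P,W_t),$$
where the minimum is over finite mixtures of simple channels with $\sum_t\pi_tW_t\in\mathcal W(D)$.

**Definition 3.** Two strings in $(\mathcal X\times\mathcal Y)^k$ are *equivalent* if, for every $u$, they have the same subsequence of pairs $(x,y)$ with $c(x)=u$.

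Define
$$\underline R_k(D)=\frac1k\min\big[I(X^k;V)+H(Y^k\mid V)\big]. \tag{3}$$
The minimum is over finite-valued triples $(V,X^k,Y^k)$ such that

1. $X^k$ is i.i.d. with law $P$;
2. $\sum_iE[\hat d_\lambda(X_i,Y_i)]\le kD(\lambda)$ for all $\lambda$; and
3. given any value of $V$, equivalent strings are equally likely values of $((X_i,Y_i))_{i\le k}$.

Carathéodory's theorem bounds the number of mixture components in $\overline R$ and the alphabet of $V$ in (3). By compactness, both minima are attained when feasible and are lower semicontinuous in $D$.

## III. Main Results

### A. Coding Theorems

**Theorem 1.** For every $D$ and $k\ge1$,
$$R^*(D)\le\underline R_k(D)\le R^{\mathrm S}(D)\le\overline R(D).$$

These bounds determine exactly when separate compression is free.

**Theorem 2.** Suppose $R^*(D)<\infty$. Then $R^{\mathrm S}(D)=R^*(D)$ if and only if $\overline R(D)=R^*(D)$.

Thus separate codes are optimal only when it is optimal to time-share among test channels that use shared letters in the manner of a scalar quantizer.

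**Corollary 1.** If $L\ge2$, $D$ is strictly feasible, and $R^*(D)>0$, then
$$R^{\mathrm S}(D)\ge\underline R_2(D)>R^*(D).$$

The proof of the lower bound in Theorem 1 allows each $\mathbf Z_u$ to depend on all the streams, provided it does not depend on how they are interleaved. Theorem 2 and Corollary 1 therefore hold for that larger family too. Discarding the positions of the symbols is enough to cause a loss.

### B. Fine Classifiers

Let $R^{\mathrm Q}(D)=\min\sum_t\pi_tH(PW_t)$, over finite mixtures of arbitrary channels with $\sum_t\pi_tW_t\in\mathcal W(D)$. Deterministic channels suffice, by concavity of entropy. Hence $R^{\mathrm Q}$ is the rate of time-shared entropy-coded scalar quantization.

**Theorem 3.** Let $\rho$ be the largest probability of a class with more than one letter, and let $\rho=0$ if there is no such class. Then
$$R^{\mathrm Q}(D)-\log\big(1+(|\mathcal Y|-1)\rho\big)\le R^{\mathrm S}(D)\le R^{\mathrm Q}(D).$$
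In particular, $R^{\mathrm S}=R^{\mathrm Q}$ if $c$ is one-to-one.

**Example 1.** Let $X$ consist of a uniform label and an independent fair bit. Only the bit is to be reproduced, with error rate $\delta\le1/2$ in every class. Then $R^*=1-h(\delta)$.

A binary output whose less likely value has probability $a$ has entropy at least $2a$ and error rate at least $1/2-a$. So $R^{\mathrm Q}\ge1-2\delta$, and time-sharing attains this value. Theorem 3 gives
$$1-2\delta-\log(1+1/L)\le R^{\mathrm S}\le1-2\delta.$$
Although every stream may use an arbitrarily long vector quantizer, the gain from doing so vanishes as $L\to\infty$.

### C. Two Cases with Perfect Classification

In this subsection $L\ge2$, $\mathcal Y=\mathcal X$, $S=U$, $\Lambda=\mathcal U$, $\mathcal S_u=\{u\}$, and every $d_u$ is the Hamming distortion. By [1, Corollary 1 and Theorem 5],
$$R^{\mathrm C}(D)=H(U)+\sum_up_uR^{(u)}(D(u)), \tag{4}$$
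where $R^{(u)}$ is the RD function of class $u$. For a class uniform on $q$ letters, $R^{(u)}(\delta)=\log q-h(\delta)-\delta\log(q-1)$ if $\delta\le1-1/q$, and $R^{(u)}(\delta)=0$ otherwise.

**Theorem 4.** Fix $p$ and $D\in[0,1]^{\mathcal U}$, and let every class be uniform on $q$ letters.

1. If $\sum_uD(u)\le1$, then $R^{\mathrm C}(D)-R^{\mathrm S}(D)\to0$ as $q\to\infty$.
2. If $D(u)=\theta+(1-\theta)p_u$ for all $u$ and some $\theta\in[0,1]$, then $R^{\mathrm C}(D)-R^{\mathrm S}(D)\to\sum_up_u\,\mathrm{kl}(D(u)\|p_u)$ as $q\to\infty$.

**Example 2.** Let $p_u=1/L$ and $D(u)=\delta$ for all $u$. Then $R^*$ is the RD function of a uniform $Lq$-ary source, and $R^{\mathrm C}-R^*\to\delta\log L$. Theorem 4 gives the whole limiting curve:
$$\lim_{q\to\infty}(R^{\mathrm S}-R^*)=\begin{cases}\delta\log L,&0\le\delta\le1/L,\\[2pt] h(\delta)-(1-\delta)\log\frac{L}{L-1},&1/L\le\delta\le1.\end{cases}$$

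**Example 3.** Let $L=2$ and $D=(0,1)$, so that one class must be lossless and the other is irrelevant. By [1, Theorem 5], $R^*=R^{\mathrm C}-H(U)$: an optimal code pays nothing for the labels. Yet Theorem 4 gives $R^{\mathrm S}-R^*\to H(U)$, the largest loss possible.

On a fixed alphabet, dropping (P1) can recover part of the loss.

**Theorem 5.** Let $X$ be uniform on $M$ letters, and let class $0$ have $q$ letters, where $2\le q<M$. Let $D(0)=\delta$ and $D(u)=0$ for $u\ne0$. As $\delta\to0$, each of $R^*(D)$, $R^{\mathrm S}(D)$, and $R^{\mathrm C}(D)$ has the form
$$\log M-\frac qM\,\delta\log\frac{e\kappa}{\delta}+o(\delta),$$
with $\kappa=M-1$, $\kappa=q-1/q$, and $\kappa=q-1$, respectively.

The constant $\kappa$ counts the useful ways to alter a symbol. An optimal code has $M-1$ and a CTC code has $q-1$. A separate code can also write a letter of another class. This deletes a symbol from the subsequence of class-$0$ letters. Deletions within a run coincide, so they add only $(q-1)/q$ choices per symbol, however many other letters exist.

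**Example 4.** Example 2 of [1] has $M=4$ and $q=2$. At $D=(\delta,0)$,
$$R^{\mathrm C}-R^*=\delta\log3+o(\delta),\qquad R^{\mathrm S}-R^*=\delta+o(\delta).$$

## IV. Proof Sketches

### A. Theorems 1 and 2

The first lemma replaces bit strings by reproductions.

**Lemma 1.**

(a) If a code achieves $(R,D)$, then $H(Y^n)\le nR+o(n)$ and $\sum_iE[\hat d_\lambda(X_i,Y_i)]\le nD(\lambda)+o(n)$ for all $\lambda$.

(b) Let $Y^n$ be defined by a length-preserving map $g$ as in Definition 1. Suppose there are sets $\mathcal A_n$ of size at most $2^{nR+o(n)}$ such that, for every $\epsilon>0$, with probability tending to one, $Y^n\in\mathcal A_n$ and $\sum_i\hat d_\lambda(X_i,Y_i)\le n(D(\lambda)+\epsilon)$ for all $\lambda$. Then $R^{\mathrm S}(D)\le R$.

A telescoping expansion of $H(Y^n)$ over blocks of length $k$ then gives the lower bound (3). The upper bound comes from CTC coding with a modified classifier, in which each shared letter has a class of its own.

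For a triple in (3), let $P\times W$ be the average of the laws of the pairs $(X_i,Y_i)$, and let $B(x|y)$ be its backward channel. The exchange argument gives the following.

**Lemma 2.** Suppose $\underline R_k(D)=R^*(D)<\infty$. For a minimizing triple in (3):

(a) $I(P,W)=R^*(D)$.

(b) Given $(Y^k,V)$, the $X_i$ are independent with laws $B(\cdot|Y_i)$.

(c) Almost surely there are no $i,j$ with $c(X_i)\ne c(X_j)$, $Y_i\ne Y_j$, and $B(X_j|Y_i)>0$.

By (c), the joint type of a block satisfies the analogue of (2). Letting $k\to\infty$ produces the mixture required in Theorem 2.

### B. Theorems 3–5

The *head* of stream $u$ at time $i$ is the source-reproduction pair $(X_{u,i},Z_{u,i})$ at the first position of $J(u)$ that is at least $i$. If there is no such position, it is an independent dummy pair whose law we may choose.

**Lemma 3.** Consider a separate code. Let $T_i$ be a function of the streams and $U^{i-1}$ that determines $(N,U^{i-1})$. Put
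$$\mu_i=\sum_up_u\Pr[(X_{u,i},Z_{u,i})=\cdot\mid T_i].$$
For every continuous function $\Phi$ of a law on $\mathcal X\times\mathcal Y$,
$$\sum_iE\,\Phi\big(\Pr[(X_i,Y_i)=\cdot\mid T_i]\big)=\sum_iE\,\Phi(\mu_i)+o(n).$$

The converses of Theorems 3 and 5 apply the chain rule with two different choices of $T_i$.

For Theorem 4, a nearly optimal reproduction of a stream is almost determined by its correct symbols. Reproduced symbols that could belong to either of two independent streams must then carry little information, so the decoder can recognize them as errors. When $\sum_uD(u)\le1$, revealing these error positions costs at least as much as hiding their labels saves.

## V. Conclusion

Separate compression has a first-order cost of its own, which is hidden when the labels are transmitted. For finite-alphabet memoryless sources we have characterized when this cost vanishes, and we have exhibited regimes in which it approaches the whole CTC loss. A general formula for $R^{\mathrm S}$ remains open. In particular, we do not know whether $\sup_k\underline R_k=R^{\mathrm S}$.

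## Appendix A. Proofs of Lemmas

### A. Lemma 1

(a) Fewer than $2^{nR+1}$ bit strings have length at most $nR$. Hence
$$H(Y^n)\le nR+2+\Pr[|f(X^n)|>nR]\,n\log|\mathcal Y|.$$
The sum in (1) is $O(n)$ and is nonpositive with probability tending to one, so its mean is at most $o(n)$. Since $Y_i$ is a function of $X^n$, this mean equals
$$\Pr[S\in\mathcal S_\lambda]\sum_i\big(E[\hat d_\lambda(X_i,Y_i)]-D(\lambda)-\epsilon\big).$$
As $\epsilon$ is arbitrary, the claim follows.

(b) The encoder sends $n$ with a prefix-free code of length $O(\log n)$. It then sends a flag, followed by the index of $Y^n$ in $\mathcal A_n$ if there is one, and by $Y^n$ uncoded otherwise. This is a separate code.

Given $X^n$, the states are independent. By Chebyshev's inequality, the sum in (1) differs by $o(n)$ in probability from
$$\Pr[S\in\mathcal S_\lambda]\sum_i\big(\hat d_\lambda(X_i,Y_i)-D(\lambda)-\epsilon\big).$$
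Applying the hypothesis with $\epsilon/2$ shows that the code achieves $(R',D)$ for every $R'>R$. ∎

### B. Lemma 2

For any triple in (3),
$$I(X^k;V)+H(Y^k|V)=kH(X)-H(X^k|Y^k,V)+H(Y^k|X^k,V).$$
Also $-\sum_iE\log B(X_i|Y_i)=kH(X)-kI(P,W)$. Therefore
$$I(X^k;V)+H(Y^k|V)=kI(P,W)+H(Y^k|X^k,V)+E\log\frac{P_{X^k|Y^kV}(X^k|Y^k,V)}{\prod_iB(X_i|Y_i)}. \tag{5}$$
Here $W\in\mathcal W(D)$, and the last term is a conditional relative entropy. Under the hypothesis, (a) holds and the last two terms vanish. This proves (b), and shows that $Y^k$ is a function of $(X^k,V)$.

Suppose (c) fails. Then, given some value $v$ of $V$, a string of positive probability contains pairs $(x',a)$ and $(x,b)$ with $c(x')\ne c(x)$, $a\ne b$, and $B(x|a)>0$. These pairs belong to different classes, so the string is equivalent to both
$$w_1\,(x',a)\,(x,b)\,w_2\qquad\text{and}\qquad w_1\,(x,b)\,(x',a)\,w_2$$
for suitable strings $w_1,w_2$. Both have positive probability given $v$.

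By (b), they still have positive probability after the displayed $x'$ is replaced by $x$. The two resulting strings have the same source part and different reproductions. This contradicts $H(Y^k|X^k,V)=0$. ∎

### C. Lemma 3

The non-dummy heads are functions of the streams and $U^{i-1}$. Given these, $U_i$ has law $\hat p_i$, the empirical distribution of $U_i,\dots,U_n$. This law is a function of $(N,U^{i-1})$ and gives weight zero to exhausted streams. Hence the law of $(X_i,Y_i)$ given $T_i$ is $\mu_i$ with $\hat p_i$ in place of $p$. Moreover,
$$E\|\hat p_i-p\|_1\le L/\sqrt{n-i+1}. \tag{6}$$
The claim follows from the uniform continuity of $\Phi$. ∎

## Appendix B. Proof of Theorem 1

### A. Direct Part

Fix a mixture $(\pi_t,W_t)$ attaining $\overline R(D)$, and regard $\mathcal U$ and $\mathcal Y$ as disjoint. Put $v_t(x)=a$ if $W_t$ maps $x$ to a shared letter $a$, and $v_t(x)=c(x)$ otherwise. Under $P\times W_t$, the variable $v_t(X)$ is also a function of $Y$. Thus
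$$I(P,W_t)=H(v_t(X))+\sum_u\Pr[v_t(X)=u]\,I_{t,u},\qquad I_{t,u}=I(X;Y\mid v_t(X)=u). \tag{7}$$

Cut every stream into consecutive segments in the proportions $\pi_t$. In segment $t$ of stream $u$, reproduce $x$ as $v_t(x)$ whenever $v_t(x)\in\mathcal Y$. The remaining symbols are i.i.d. given their number $l$. By the covering lemma of RD theory [10], they can be mapped to a codebook of size $2^{lI_{t,u}+o(l)}$ so that the joint type converges in probability to $P\times W_t$ conditioned on $v_t(X)=u$.

This defines $g$. The joint type of $(X^n,Y^n)$ converges in probability to $P\times\sum_t\pi_tW_t$, so the distortion condition of Lemma 1(b) holds.

Let $t_i$ be the index of the segment that receives $X_i$. Then $Y^n$ is determined by the sequence $(t_i,v_{t_i}(X_i))_{i\le n}$ and the codewords. Let $\bar t_i$ be the deterministic index obtained by cutting $\{1,\dots,n\}$ in the proportions $\pi_t$.

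With probability tending to one, $t_i=\bar t_i$ except within distance $n^{2/3}$ of the cuts, and $(v_{\bar t_i}(X_i))_i$ is typical on each piece. On this event, (7) shows that $Y^n$ has at most $2^{n\overline R(D)+o(n)}$ possible values. Lemma 1(b) completes this part.

### B. Converse Part

Identity (5) gives $R^*\le\underline R_k$.

Let a separate code achieve $(R,D)$, and take $n=mk$. Cut $X^n$ and $Y^n$ into blocks $A_1,\dots,A_m$ and $\hat A_1,\dots,\hat A_m$ of length $k$. Following [4], put
$$V_j=(\hat A_1,\dots,\hat A_{j-1},A_{j+1},\dots,A_m).$$
Telescoping gives $H(Y^n)-H(X^n)=\sum_j[H(\hat A_j|V_j)-H(A_j|V_j)]$, that is,
$$H(Y^n)=\sum_{j=1}^m\big[I(A_j;V_j)+H(\hat A_j|V_j)\big]. \tag{8}$$

Let $w$ and $w'$ be equivalent strings. Take a source sequence whose $j$th block of source-reproduction pairs is $w$, and replace its $j$th source block by the source part of $w'$. This changes neither its probability nor any stream. So $V_j$ is unchanged, and the $j$th block of pairs becomes $w'$. The operation is reversible. Hence $w$ and $w'$ are equally likely given $V_j$.

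Choose $j$ uniformly at random and set $V=(j,V_j)$. By Lemma 1(a), the triple $(V,A_j,\hat A_j)$ is admissible in (3) at levels $D+o(1)$. By (8), $\underline R_k(D+o(1))\le R+o(1)$. Lower semicontinuity gives $\underline R_k(D)\le R$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### A. Theorem 2

Sufficiency follows from Theorem 1.

Suppose $R^{\mathrm S}(D)=R^*(D)$. By Theorem 1, Lemma 2 applies for every $k$. Let $W_k$ and $B_k$ be the associated channels, with $B_k(\cdot|y)$ arbitrary for unused letters $y$. Let $\tau_k$ be the random joint type of $(X^k,Y^k)$, and write $\tau_k(y)$ for its second marginal. We have four facts:

- $E[\tau_k]=P\times W_k$.
- The first marginal of $\tau_k$ tends to $P$ in probability.
- By Lemma 2(b), $E[(\tau_k(x,y)-\tau_k(y)B_k(x|y))^2]\le1/k$.
- By Lemma 2(c), almost surely $\tau_k(x',a)\tau_k(x,a)\tau_k(x,b)=0$ whenever $c(x')\ne c(x)$ and $a\ne b$. Here we use that $\tau_k(x,a)>0$ almost surely implies $B_k(x|a)>0$.

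Pass to a subsequence along which $W_k\to W$, $B_k\to B$, and $\tau_k$ converges in distribution. The limit is $P\times\mathbf W$, where the random channel $\mathbf W$ is almost surely simple and has backward channel $B$. Moreover $E[\mathbf W]=W\in\mathcal W(D)$ and $I(P,W)=R^*(D)$.

The channels $W'$ with backward channel $B$ form a convex set, on which
$$I(P,W')=H(X)-\sum_y(PW')(y)\,H(B(\cdot|y))$$
is affine. Hence $E[I(P,\mathbf W)]=R^*(D)$. Carathéodory's theorem replaces the law of $\mathbf W$ by a finite mixture, so $\overline R(D)=R^*(D)$. ∎

### B. Corollary 1

Suppose $\underline R_2(D)=R^*(D)$, and apply Lemma 2 with $k=2$. By strict feasibility, there are finite multipliers $s_\lambda\ge0$ such that $W$ minimizes $I(X;Y)+\sum_\lambda s_\lambda E[\hat d_\lambda(X,Y)]$ over all channels. Every such minimizer satisfies the usual optimality condition
$$W(y|x)\propto(PW)(y)\,2^{-\sum_\lambda s_\lambda\hat d_\lambda(x,y)}.$$
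So $B(x|y)>0$ for every $x$ and every used letter $y$.

If $\Pr[Y_1\ne Y_2]>0$, then Lemma 2(b) and $L\ge2$ give positive probability to the event $\{Y_1\ne Y_2,\ c(X_1)\ne c(X_2)\}$. This contradicts Lemma 2(c). Thus $Y_1=Y_2$ almost surely, and
$$E[B(x|Y_1)^2]=\Pr[X_1=X_2=x]=P(x)^2=\big(E[B(x|Y_1)]\big)^2.$$
Therefore $B(\cdot|Y_1)=P$ almost surely. This gives $R^*(D)=0$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

Deterministic channels are simple and satisfy $I(P,W)=H(PW)$. Hence $R^{\mathrm S}\le\overline R\le R^{\mathrm Q}$.

For the converse, let a separate code achieve $(R,D)$. In Lemma 3, let $T_i$ consist of all the streams and $U^{i-1}$. Give a dummy head of class $u$ the source law $P(\cdot|U=u)$ and a fixed reproduction letter. The second marginal of $\mu_i$ is then
$$\Theta_i(y)=\sum_up_u1\{Z_{u,i}=y\}.$$
Since $T_i$ determines $Y^{i-1}$, we have $H(Y^n)\ge\sum_iE[H(\Theta_i)]-o(n)$.

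Now condition on $(N,U^{i-1})$. The conditional mean of $\mu_i$ is $P\times W_i$ for some channel $W_i$. Let $Q_u$ be the conditional law of $Z_{u,i}$, and put $Q=\sum_up_uQ_u=PW_i$. The heads are conditionally independent, and $Z_{u,i}$ is deterministic if class $u$ has one letter. So
$$\operatorname{Var}\Theta_i(y)=\sum_up_u^2Q_u(y)(1-Q_u(y))\le\rho\,Q(y)(1-Q(y)).$$
The difference $H(Q)-E[H(\Theta_i)]$ is the mean relative entropy of $\Theta_i$ from $Q$. By Jensen's inequality it is at most
$$\log\Big(1+\sum_{y:\,Q(y)>0}\frac{\operatorname{Var}\Theta_i(y)}{Q(y)}\Big)\le\log\big(1+(|\mathcal Y|-1)\rho\big).$$

Removing the conditioning gives
$$R\ge\frac1n\sum_iE[H(PW_i)]-\log\big(1+(|\mathcal Y|-1)\rho\big)-o(1).$$
By Lemmas 1(a) and 3, $\frac1n\sum_iE[W_i]\in\mathcal W(D+o(1))$. The function $R^{\mathrm Q}$ is lower semicontinuous by compactness, so the bound follows. ∎

## Appendix E. Proof of Theorem 4

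Put $\bar D=\sum_up_uD(u)$. By (4),
$$R^{\mathrm C}(D)=(1-\bar D)\log q+H(U)-\sum_up_uh(D(u))+o(1). \tag{9}$$

### A. Converse Part

We show that for every $\beta\in(0,1)^{\mathcal U}$ with $\sum_u\beta_u\le1$,
$$\limsup_{q\to\infty}\big(R^{\mathrm C}(D)-R^{\mathrm S}(D)\big)\le\sum_up_u\,\mathrm{kl}(D(u)\|\beta_u). \tag{10}$$
Letting $\beta\to D$ proves part 1. Taking $\beta=p$ gives the upper bound in part 2.

Let $F=\{i:X_i\ne Y_i\}$. For each $q$, Lemma 1(a) gives a separate code and a length $n$ with
$$H(Y^n)\le n\big(R^{\mathrm S}(D)+1/q\big),\qquad E|J(u)\cap F|\le n\big(p_uD(u)+1/q\big)\ \text{ for all }u. \tag{11}$$
Constants in $O(\cdot)$ below do not depend on $q$ or $n$, and $a\lesssim b$ means $a\le b+O(n)$.

We use two counting facts. First, a subsequence of a string of length at most $n$ has conditional entropy at most $n$ given the string. Second, every random set $K$ of positions satisfies
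$$E|K|\log q\lesssim H(X_K), \tag{12}$$
because $n\log q\le H(X^n)\le H(X_K)+n+(n-E|K|)\log(Lq)$.

*Step 1: The correct symbols nearly determine each reproduced stream.* Let $C_u=X_{J(u)\setminus F}$ and $m_u=E|J(u)\setminus F|$. The string $C_u$ is a subsequence of $\mathbf Z_u$. It is a function of $\mathbf X_u$, and also a function of $(Y^n,F)$. By (11) and the counting facts,
$$np_u(1-D(u))\log q\ \lesssim\ m_u\log q\ \lesssim\ H(C_u)\ \lesssim\ H(\mathbf Z_u). \tag{13}$$
The streams are independent given $U^n$, and $H(U^n)=O(n)$. Together with $R^{\mathrm S}\le R^{\mathrm C}$, this gives
$$\sum_uH(\mathbf Z_u)\ \lesssim\ H(Y^n|U^n)\ \lesssim\ n(1-\bar D)\log q.$$
So for each $u$, the four quantities in (13) agree to within $O(n)$. Consequently
$$H(\mathbf Z_u|C_u)\le H(\mathbf Z_u)+n-H(C_u)=O(n). \tag{14}$$
For $u\ne v$ we also have $I(C_u;C_v)\le H(U^n)=O(n)$.

*Step 2: Ambiguous labels occur only at recognizable errors.* Let $X'$ be a conditionally independent copy of $X^n$ given $(Y^n,F)$. Draw $X''$ from the law of $X^n$ given $Y^n$, conditionally independently of $(X^n,X')$ given $Y^n$. Each copy is distributed as $X^n$ and has reproduction $Y^n$. Primes mark the objects belonging to the copies. In particular $F'=F$ and $C'_v=C_v$.

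For $u\ne v$, let $K=(J(u)\cap J'(v))\setminus F''$. The string $Y_K$ is a subsequence of both $\mathbf Z_u$ and $\mathbf Z'_v$. By (14),
$$H(Y_K)\le H(Y_K|C_u)+H(Y_K|C_v)+I(C_u;C_v)=O(n).$$
But $Y_K=X''_K$, so (12) gives
$$E\big|(J(u)\cap J'(v))\setminus F''\big|=O(n/\log q). \tag{15}$$

Next let $m''_u=E|J(u)\setminus F''|$. The string $X''_{J(u)\setminus F''}$ is a subsequence of $\mathbf Z_u$. Thus $m''_u\log q\lesssim H(\mathbf Z_u)\lesssim m_u\log q$. Since $\sum_um''_u=\sum_um_u$, we obtain
$$m''_u=np_u(1-D(u))+O(n/\log q). \tag{16}$$

*Step 3: A single-letter bound.* Put $\omega_i=\Pr[i\in F|Y^n]$ and $\sigma_i(u)=\Pr[U_i=u|Y^n,F]$. Let $(\omega,\sigma)$ be $(\omega_i,\sigma_i)$ at a uniformly random position. Then $E[\sigma(u)]=p_u$, and (16) and (15) say that
$$E[(1-\omega)\sigma(u)]\to p_u(1-D(u)),\qquad E[(1-\omega)\sigma(u)\sigma(v)]\to0\quad(u\ne v). \tag{17}$$

Describing $F$, then the labels, and then the erroneous symbols gives
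$$H(X^n|Y^n)\le nE[h(\omega)+H(\sigma)]+E|F|\log q.$$
Since $H(Y^n)=H(X^n)-H(X^n|Y^n)$, (9) and (11) yield
$$R^{\mathrm C}(D)-R^{\mathrm S}(D)\le E[h(\omega)+H(\sigma)]-\sum_up_uh(D(u))+o(1). \tag{18}$$

Take a sequence of values of $q$ that attains the limit superior in (10) and along which $(\omega,\sigma)$ converges in distribution. By (17), in the limit almost surely either $\omega=1$ or $\sigma$ is a point mass. In both cases
$$h(\omega)+H(\sigma)\le\sum_u\sigma(u)\Big[\omega\log\frac1{\beta_u}+(1-\omega)\log\frac1{1-\beta_u}\Big].$$
Indeed, if $\sigma$ is a point mass at $u$, this is $\mathrm{kl}(\omega\|\beta_u)\ge0$. If $\omega=1$, it is Gibbs' inequality, which applies because $\sum_u\beta_u\le1$. Taking expectations and using (17) and (18) proves (10).

### B. Direct Part

For part 2, give weight $\theta$ to a constant channel. Give weight $1-\theta$ to the channel that keeps the class and, within class $u$, makes a uniformly distributed error with probability $p_u$. Both channels are simple, and the mixture lies in $\mathcal W(D)$. By Theorem 1,
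$$R^{\mathrm S}(D)\le(1-\bar D)\log q+(1-\theta)\Big[H(U)-\sum_up_uh(p_u)\Big]+o(1).$$
Subtract this from (9) and use
$$\mathrm{kl}(D(u)\|p_u)=\theta\log(1/p_u)+(1-\theta)h(p_u)-h(D(u)).\qquad∎$$

## Appendix F. Proof of Theorem 5

Put $r=q/M$, and note that $h(\delta)=\delta\log(e/\delta)+O(\delta^2)$. The expansion of $R^{\mathrm C}$ follows from (4).

For small $\delta$, every channel in $\mathcal W(D)$ has $H(Y)=\log M-O(\delta^2)$, since its output law is within $\delta$ of uniform. Fano's inequality gives $H(Y|X)\le r[h(\delta)+\delta\log(M-1)]$, with equality for uniformly distributed errors of probability $\delta$. This proves the expansion of $R^*$.

It remains to treat $R^{\mathrm S}$. Let $\kappa=q-1/q=(q-1)+(q-1)/q$. Call a letter *foreign* if it is outside class $0$.

### A. Direct Part

Fix $\epsilon\in(0,1)$. Cut a class-$0$ stream $x^m$ into blocks of length $b=\ell^2$, ignoring any remainder. A position $i$ is *eligible* if it is among the first $b-\ell$ positions of its block and $x_{i+1},\dots,x_{i+\ell}$ are not all equal. An *edit* at an eligible position either substitutes another class-$0$ letter for $x_i$, or deletes $x_i$. Deletion is allowed only if $x_i\ne x_{i+1}$.

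As $\ell\to\infty$, the number of edits available in a block, divided by $b$, tends to $\kappa$ in probability. Call a block *good* if it has at least $(1-\epsilon)\kappa b$ edits. Fix $\ell$ so that a block is good with probability greater than $1-\epsilon$. Then, with probability tending to one, there are at least $(1-\epsilon)m/b$ good blocks.

Choose $\lfloor\delta m\rfloor$ good blocks and one edit in each. Different choices give different strings. To see this, compare the result with $x^m$ from the left. The first mismatch is at the first edited position $i$. The next $\ell-1$ letters are $x_{i+1},\dots,x_{i+\ell-1}$ after a substitution and $x_{i+2},\dots,x_{i+\ell}$ after a deletion. Eligibility makes these strings different. So the first edit is identified, and the comparison can continue.

For $\delta$ small in terms of $\epsilon$ and $\ell$, and $m$ large, the number of results is therefore at least
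$$\binom{\lceil(1-\epsilon)m/b\rceil}{\lfloor\delta m\rfloor}\big((1-\epsilon)\kappa b\big)^{\lfloor\delta m\rfloor}\ge2^{m\gamma},\qquad\gamma=\delta\log\frac{(1-\epsilon)^3e\kappa}{\delta}.$$

Put each class-$0$ string of length at most $m$ in a codebook $\mathcal C_m$ independently with probability $m2^{-m\gamma}$. A stream with at least $2^{m\gamma}$ results misses the codebook with probability at most $e^{-m}$. By Markov's inequality, we can fix codebooks whose miss probability tends to zero and which satisfy
$$\sum_{C\in\mathcal C_m}q^{-|C|}\le3m(m+1)2^{-m\gamma}. \tag{19}$$

Let $g(\cdot,0)$ perform edits leading to a codeword, writing a fixed foreign letter at every deleted position. If no such edits exist, it leaves the stream unchanged. All other streams are left unchanged. The distortion constraints then hold.

With probability tending to one, $|N_0-nr|\le n^{2/3}$ and the non-foreign letters of $Y^n$ form a word of $\mathcal C_{N_0}$. The number of strings in $\mathcal Y^n$ whose non-foreign letters form a given word $C$ is
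$$\binom n{|C|}(M-q)^{n-|C|}\le M^nq^{-|C|}.$$
By (19) and Lemma 1(b), $R^{\mathrm S}(D)\le\log M-r\gamma$. Since $\epsilon$ is arbitrary, this is the required upper bound.

### B. Converse Part

Let a separate code achieve $(R,D)$. We may assume $R\le R^{\mathrm C}(D)+\delta$. We let $n\to\infty$ with $\delta$ small and fixed. Constants in $O(\cdot)$ depend only on $M$ and $q$.

Replace $g(\cdot,u)$ by the identity for $u\ne0$. This changes $o(n)$ symbols on average, and so changes $H(Y^n)$ by $o(n)$.

Write $\mathbf X=\mathbf X_0$ and $\mathbf Z=\mathbf Z_0$. Let $C$ be the subsequence of non-foreign letters of $\mathbf Z$, which is also that of $Y^n$. Let $t$ be the number of foreign letters in $\mathbf Z$, and $s$ the number of its other errors. Then $E[s+t]\le nr\delta+o(n)$, and
$$H(Y^n)\ge H(Y^n|N)=nr\log q-H(\mathbf X|C,N)+H(Y^n|C,N). \tag{20}$$

*Step 1: Counting source streams.* A $q$-ary string of length $m-t$ has exactly $\sum_{j\le t}\binom mj(q-1)^j$ supersequences of length $m$ [8]. The stream $\mathbf X$ is a supersequence of a string that differs from $C$ in $s$ places. Given $(C,N,s)$, and with $m=N_0$, the number of possible streams is therefore at most
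$$\frac{(1+(q-1)\alpha)^m}{\alpha^s}\cdot\frac{(1+(q-1)\alpha/q)^m}{(\alpha/q)^t}\le\alpha^{-s-t}q^te^{m\kappa\alpha}$$
for any $\alpha\in(0,1]$. Taking $\alpha=\delta/\kappa$ gives
$$H(\mathbf X|C,N)\le nr\delta\log(e\kappa/\delta)+E[t]\log q+o(n). \tag{21}$$

*Step 2: The cost of foreign letters.* Let $\xi_j$ be the conditional probability that the $j$th letter of $\mathbf Z$ is foreign, given $C$, $N$, and the preceding letters of $\mathbf Z$. Then $E\sum_j\xi_j=E[t]$.

Apply Lemma 3 with $T_i=(C,N,U^{i-1},Y^{i-1})$. Let a dummy head be a fixed non-foreign letter in stream $0$, and uniform on its class in the other streams. Let $\eta_i(a)=\Pr[Z_{0,i}=a|T_i]$ for foreign $a$, and put $\eta_i=\sum_a\eta_i(a)$.

Given $N$, the labels and the other streams are independent of $\mathbf X$. So $\eta_i=\xi_j$ when the head of stream $0$ is its $j$th symbol. By (6), for $\nu\in\{1,2\}$,
$$E\sum_j\xi_j^\nu=\sum_iE[1\{U_i=0\}\,\eta_i^\nu]=r\sum_iE[\eta_i^\nu]+o(n). \tag{22}$$

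A non-foreign head of stream $0$ is determined by $T_i$, because $T_i$ reveals how much of $C$ has been used. The other heads are uniform on their classes. Hence the second marginal of $\mu_i$ gives mass $r(1-\eta_i)$ to one non-foreign letter and mass $1/M+r\eta_i(a)$ to each foreign letter $a$.

Compare this law with the one that has masses $r$ and $1/M$ on the same letters. The cross-entropy is $\log M-r(1-\eta_i)\log q$. The relative entropy is $O(\eta_i^2)$, by the $\chi^2$ bound. Combining the chain rule, Lemma 3, (20), and (22) gives
$$H(Y^n)\ge n\log M-H(\mathbf X|C,N)+E[t]\log q-O\Big(E\sum_j\xi_j^2\Big)-o(n). \tag{23}$$

*Step 3: Foreign letters are unpredictable.* We have $E\sum_j\xi_j^2\le E[t]=O(n\delta)$ and $R\le R^{\mathrm C}(D)+\delta$. So (23) implies, for large $n$,
$$H(\mathbf X|C,N)\ge nr\delta\log(1/\delta)-O(n\delta).$$

On the other hand, $H(\mathbf X|C,N)\le H(\mathbf Z|C,N)+H(\mathbf X|\mathbf Z)$. The chain rule gives
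$$H(\mathbf Z|C,N)\le E\sum_jh(\xi_j)+E[t]\log M\le E\sum_j\xi_j\log\frac1{\xi_j}+O(n\delta).$$
Given $\mathbf Z$ and $s$, there are at most $\binom{N_0}{s}q^{s+t}\le\delta^{-s}e^{N_0\delta}q^{s+t}$ possible streams. Thus
$$H(\mathbf X|\mathbf Z)\le E[s]\log(1/\delta)+O(n\delta).$$

Since $E[s]\le nr\delta-E\sum_j\xi_j+o(n)$, these bounds give
$$E\sum_j\xi_j\log(\xi_j/\delta)\le O(n\delta).$$
Every summand is at least $-\delta$, and a summand with $\xi_j>\sqrt\delta$ is at least $\frac12\xi_j\log(1/\delta)$. Hence
$$E\sum_j\xi_j^2\le\sqrt\delta\,E[t]+E\sum_j\xi_j1\{\xi_j>\sqrt\delta\}=O\Big(\frac{n\delta}{\log(1/\delta)}\Big).$$

Substitute this and (21) into (23). The terms $E[t]\log q$ cancel, and letting $n\to\infty$ gives
$$R\ge\log M-r\delta\log\frac{e\kappa}\delta-O\Big(\frac\delta{\log(1/\delta)}\Big).\qquad∎$$
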